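\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\title{Chains of contacts and the sign of the direct effect \\ of an infectious disease intervention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When infection spreads among the participants in a randomized trial, a comparison of treated and untreated subjects can suggest benefit or harm even though treatment leaves susceptibility unchanged. Eck, Morozova, and Crawford determined the sign of this ``direct effect'' in a standard transmission model with no susceptibility effect. It is zero under Bernoulli randomization, opposes the infectiousness effect under block randomization, and agrees with it under cluster randomization. This paper gives a short, self-contained proof of all three results. A subject is infected exactly when a chain of Poisson contacts reaches them from outside the cluster. Their own contacts with others are never needed for such a chain, and additional contacts cannot destroy one. These two observations settle all three designs, with no likelihood calculation, analysis of the order of infections, or counting of allocations.
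\\[1em]
\noindent\textbf{Keywords}: contagion, direct effect, graphical construction, interference, Poisson process, vaccine
\end{abstract}

\section{Introduction}

A vaccine may protect its recipient from infection, and it may make an infected recipient less likely to infect others. Epidemiologists distinguish these as effects on susceptibility and on infectiousness \citep{halloran1995,halloran1997}. The first is defined at a fixed level of exposure, which a trial rarely observes. A more accessible quantity is the ``direct effect'' of \citet{hudgens2008}, which compares the infection risks of treated and untreated subjects under the randomization design. If assignments within a cluster are dependent, however, conditioning on one subject's treatment also changes the treatments of the people around them \citep{vanderweele2011,savje2021}.

\citet{eck2018} showed what this means for a contagious outcome. In the absence of a susceptibility effect, the design and the infectiousness effect together determine the sign of the direct effect. Their result holds for arbitrary cluster sizes and individual risk coefficients, and extends one for pairs by \citet{morozova2018}. The proof generates two epidemics with a common order of infection by a sequential algorithm, and checks their distributions by computing a likelihood. For block randomization it then compares waiting times in two cases, according to the order of infection, and rearranges the sum over allocations using a binomial identity.

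Here we prove the same results from one elementary lemma about chains of contacts. Its ingredients have earlier sources. Poisson contacts are a standard description of an epidemic \citep{andersson2000}, and comparing processes by adding contacts is the graphical method of \citet{harris1978}; see \citet{foxall2014} for monotonicity in a related model with spontaneous infection. That a subject's infectiousness is irrelevant until they are infected is used by \citet{eck2018} and by \citet{cai2021}. Our final step makes exact the heuristic count of treated neighbors in the Discussion of \citet{eck2018}, and ordered couplings of conditional assignments are used for general interference by \citet{owusu2026}. The contribution of this paper is the short proof obtained by putting these ideas together.

\section{Setting}

We use the setting of \citet{eck2018}. There are $N$ clusters with no transmission between them, and cluster $i$ has $n_i\ge 2$ subjects, all uninfected at time zero. The allocation $\x_i\in\{0,1\}^{n_i}$ is written $(x_{ij},\x_{i(j)})$ to single out subject $j$. Let $Y_{ij}(t,\x_i)$ indicate that $j$ is infected before time $t$ under this allocation, and let $\overline Y_{ij}(t,\x_i)$ be its expectation. Outcomes are recorded at a time $\cT>0$.

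\subsection{The direct effect}

For a random allocation $\X_i$, put
\[
 \overline Y_{ij}(t,x)=\sum_{\x_{i(j)}}\overline Y_{ij}(t,x,\x_{i(j)})\,
 \Pr(\X_{i(j)}=\x_{i(j)}\mid X_{ij}=x).
\]
The individual, cluster, and population average direct effects are
\[
 DE_{ij}(t)=\overline Y_{ij}(t,1)-\overline Y_{ij}(t,0),\qquad
 DE_i(t)=\frac1{n_i}\sum_{j=1}^{n_i}DE_{ij}(t),\qquad
 DE(t)=\frac1N\sum_{i=1}^N DE_i(t).
\]

\subsection{Randomization designs}

\begin{defn}[Bernoulli randomization]
Subjects are treated independently, each with probability $p\in(0,1)$.
\end{defn}

\begin{defn}[Block randomization]
A uniformly chosen set of $m_i$ subjects in cluster $i$ is treated, where $1\le m_i\le n_i-1$.
\end{defn}

\begin{defn}[Cluster randomization]
With probability $p\in(0,1)$ the whole cluster is treated, and otherwise nobody in it is.
\end{defn}

\noindent The restrictions on $p$ and $m_i$ say only that both conditional distributions in the direct effect exist.

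\section{Approach}

In the transmission model of \citet{eck2018}, an uninfected subject $j$ has infection hazard
\begin{equation}
 \lambda_{ij}(t)=e^{\beta x_{ij}+\eta_{ij}}
 \Big(\alpha+\sum_{k\ne j}y_{ik}(t)\,e^{\gamma x_{ik}+\xi_{ik}}\Big),
 \label{eq:haz}
\end{equation}
where $y_{ik}(t)$ is the current infection status of $k$, and infection is permanent. The parameter $\beta$ is the susceptibility effect, $\gamma$ is the infectiousness effect, and $\alpha>0$ is the force of infection from outside. The individual coefficients $\eta_{ij}$ and $\xi_{ij}$ are arbitrary real numbers.

We realize this model by means of contacts. Fix a cluster, drop its index, and represent the outside world by a source $0$ that is always infected. For distinct subjects $k$ and $l$, define the rates
\begin{equation}
 q_{0l}=e^{\beta x_l+\eta_l}\,\alpha,\qquad
 q_{kl}=e^{\beta x_l+\eta_l}\,e^{\gamma x_k+\xi_k}.
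 \label{eq:rates}
\end{equation}
Let contacts $k\to l$, including those with $k=0$, occur at the points of independent Poisson processes with rates $q_{kl}$. A subject becomes infected on first receiving a contact from an infected source. Poisson increments are independent of the past, so an uninfected $j$ has hazard $q_{0j}+\sum_{k\ne j}y_k(t)q_{kj}$. This is \eqref{eq:haz}.

Call a sequence of contacts $0\to k_1\to\cdots\to j$ at increasing times in $(0,\cT)$ a \emph{chain to $j$}. Then
\begin{equation}
 j\text{ is infected before }\cT\quad\Longleftrightarrow\quad\text{there is a chain to }j.
 \label{eq:chain}
\end{equation}
Indeed, tracing an infection back to the outside gives a chain. Conversely, by induction along a chain, each subject on it is infected no later than the contact that reaches them.

\section{Results}

\subsection{DE when treatment does not affect susceptibility}

The following are Propositions 1--3 of \citet{eck2018}, with the convention $\sgn 0=0$.

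\begin{prop}[Bernoulli randomization]\label{prop:bern}
If $\beta=0$, Bernoulli randomization gives $DE_{ij}(\cT)=0$.
\end{prop}

\begin{prop}[Block randomization]\label{prop:block}
If $\beta=0$, block randomization gives $\sgn DE_{ij}(\cT)=-\sgn\gamma$.
\end{prop}

\begin{prop}[Cluster randomization]\label{prop:cluster}
If $\beta=0$, cluster randomization gives $\sgn DE_{ij}(\cT)=\sgn\gamma$.
\end{prop}

For any array $q$ of nonnegative contact rates, let $R_j(q)$ be the probability of a chain to $j$. By \eqref{eq:chain}, the rates \eqref{eq:rates} give $R_j(q)=\overline Y_j(\cT,\x)$.

\begin{lem}[Comparison of risks]\label{lem:compare}
\leavevmode
\begin{enumerate}
\item[(a)] $R_j(q)$ does not depend on the rates $q_{jl}$ of contacts made by $j$.
\item[(b)] If $q\le q'$ entrywise, then $R_j(q)\le R_j(q')$. The inequality is strict if some subject $k\ne j$ has $q_{0k}>0$ and $q_{kj}<q'_{kj}$.
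\end{enumerate}
\end{lem}

\begin{proof}
(a) A chain to $j$ can be stopped at its first arrival at $j$, and it then uses no contact made by $j$.

(b) To the original contacts, of rates $q$, add independent Poisson contacts of rates $q'-q$. The combined contacts have rates $q'$, and every original chain is still a chain. For strictness, observe that with positive probability the only original contact before $\cT$ is a single $0\to k$ in $(0,\cT/2)$, while an added contact $k\to j$ occurs in $(\cT/2,\cT)$. On this event the combined contacts contain a chain to $j$ and the original contacts do not.
\end{proof}

\begin{proof}[Proof of Propositions \ref{prop:bern}--\ref{prop:cluster}]
When $\beta=0$, treating a subject multiplies the rates of the contacts they make by $e^\gamma$ and changes no other rate. By Lemma \ref{lem:compare}(a), the risk of $j$ is therefore a function $r(A)$ of the set $A$ of \emph{other} subjects who are treated. By Lemma \ref{lem:compare}(b), since all rates \eqref{eq:rates} are positive,
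\begin{equation}
 \sgn\big(r(B)-r(A)\big)=\sgn\gamma\qquad\text{whenever }A\subsetneq B.
 \label{eq:sign}
\end{equation}
Now $DE_{ij}(\cT)=\E[r(A^1)-r(A^0)]$ for any random sets $A^1$ and $A^0$ distributed as the treated others given $X_{ij}=1$ and $X_{ij}=0$, respectively. We choose them as follows.
\begin{enumerate}
\item \emph{Bernoulli.} The two distributions agree, so take $A^1=A^0$.
\item \emph{Block.} List the other subjects in uniformly random order. Take $A^1$ to be the first $m_i-1$ and $A^0$ the first $m_i$, so that $A^1\subsetneq A^0$.
\item \emph{Cluster.} Here $A^1$ consists of all the other subjects and $A^0$ is empty, so that $A^0\subsetneq A^1$.
\end{enumerate}
By \eqref{eq:sign}, every realization of $r(A^1)-r(A^0)$ has sign $0$, $-\sgn\gamma$, or $\sgn\gamma$, respectively. So does its expectation.
\end{proof}

An average of numbers with a common sign has that sign, which gives Corollaries 1--3 of \citet{eck2018}.

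\begin{cor}[Cluster and population averages]\label{cor:avg}
Propositions \ref{prop:bern}--\ref{prop:cluster} hold with $DE_i(\cT)$ or $DE(\cT)$ in place of $DE_{ij}(\cT)$.
\end{cor}

\subsection{DE when treatment affects susceptibility}

The proof of the main results is now complete. The same construction also accounts for two patterns that \citet{eck2018} display by simulation when $\beta\ne0$. Part (a) below is the counterpart of a result on risk ratios by \citet{morozova2018}. Part (b) carries out a continuity argument suggested by \citet{eck2018}.

\begin{prop}[Agreement and reversal of sign]\label{prop:beta}
\leavevmode
\begin{enumerate}
\item[(a)] Under Bernoulli randomization, $\sgn DE(\cT)=\sgn\beta$ for all $\beta$ and $\gamma$.
\item[(b)] Under block randomization with $\gamma<0$, there is an $\epsilon>0$, depending on the other parameters, such that $DE(\cT)>0$ whenever $-\epsilon<\beta<0$.
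\end{enumerate}
\end{prop}

\begin{proof}
(a) Fix the treatments of the others. Treating $j$ multiplies the rates into $j$ by $e^\beta$, and otherwise changes only rates out of $j$. By Lemma \ref{lem:compare}, the resulting change in the risk of $j$ has the sign of $\beta$. Average over the others' treatments, whose distribution does not depend on $X_{ij}$, and then over subjects and clusters.

(b) For $q\le q'$, the two outcomes in the proof of Lemma \ref{lem:compare}(b) agree unless an added contact occurs before $\cT$. Hence $0\le R_j(q')-R_j(q)\le\cT\sum_{k,l}(q'_{kl}-q_{kl})$. The rates \eqref{eq:rates} are continuous and nondecreasing in $\beta$, so each risk is continuous in $\beta$, and so is $DE(\cT)$. It is positive at $\beta=0$ by Corollary \ref{cor:avg}.
\end{proof}

Thus a vaccine that lowers both susceptibility and infectiousness can have a direct effect that indicates harm.

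\section{Discussion}

The proof separates the roles of the disease and the design. Transmission enters through \eqref{eq:sign}: when $\beta=0$, treating more of a subject's neighbors moves that subject's risk in the direction of $\gamma$. The design only decides which of two nested sets of neighbors is treated. Like the argument of \citet{eck2018}, ours is a coupling, but it shares contacts between the two epidemics and places no constraint on their orders of infection. Its validity follows from superposition of Poisson processes, so no likelihood has to be checked, and a single two-contact event supplies every strict inequality.

The order-preserving coupling depends on the product form of \eqref{eq:haz}, whereas Lemma \ref{lem:compare} allows arbitrary rates. Suppose, for example, that each rate $q_{kl}$ between subjects is multiplied by a fixed weight $w_{kl}\ge0$ describing a contact network. Then \eqref{eq:sign} holds as a weak inequality, and holds as stated if $B\setminus A$ contains a subject $k$ with $w_{kj}>0$. If $j$ has such a neighbor, this occurs with probability at least $1/(n_i-1)$ in the block comparison, and always in the cluster comparison. Propositions \ref{prop:bern}--\ref{prop:cluster} therefore remain true for that subject. This confirms, for heterogeneous contact patterns within clusters, the conjecture of \citet{eck2018} that their conclusions persist in richer models. We have not treated latency or recovery, for which the description \eqref{eq:chain} would have to be changed.

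\end{document}
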